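\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\numberwithin{equation}{section}

\begin{document}
\title{Infinite extendibility of extended FGM copulas:\\ the role of unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study when the extended Farlie-Gumbel-Morgenstern copula $uv+\theta(\max(u,v))\phi(u)\phi(v)$ is the bivariate margin of an infinite exchangeable sequence. If $|\phi|$ is unimodal, this holds if and only if $\theta\geq0$. No other shape has this property: after a change of variable, every other continuously differentiable $\phi$ generates positive semidefinite copulas that are not extendible, even when mixed with any prescribed proportion of independence less than one. For positively quadrant dependent members, the proportion needed is bounded in terms of the numbers of modes of $\phi$ and $\theta\phi$. The bound is asymptotically sharp when $\phi$ has two modes. Tail monotone members are extended to every dimension in closed form. Finally, any extendible copula remains so when mass is moved symmetrically onto the diagonal with the margins unchanged.
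\end{abstract}

\section{Introduction}

Let $I=[0,1]$. A symmetric bivariate copula $C$ is called {\it extendible} if it has one of the following three equivalent properties:
\begin{itemize}
\item[(E1)] for every $d\geq2$, there is a $d$-variate copula whose bivariate margins are all equal to $C$,
\item[(E2)] $C$ is the bivariate margin of an infinite exchangeable sequence,
\item[(E3)] $C(u,v)=\E[F(u)F(v)]$ for some random cumulative distribution function (cdf) $F$ on $I$.
\end{itemize}
De Finetti's Theorem links (E2) and (E3). Extendibility decides whether a bivariate model can describe pairs in an arbitrarily large homogeneous population, and whether its dependence can be explained by a common latent factor. It was studied in~\cite{SHAKED} under the name of positive dependence by mixture. The problem of finding the extendible members of a given family is surveyed in~\cite{MAI}.

Write $\Pi(u,v)=uv$. Under (E3), $C-\Pi$ is the covariance function of $F$, so it must be a positive semidefinite kernel. This is not sufficient in general. For checkerboard copulas, (E3) amounts to the complete positivity of the matrix of cell masses; see~\cite{DKS} for the related link with Markov products. Complete positivity is stronger than non-negativity and positive semidefiniteness from order five on~\cite{BSM}, and it is NP-hard to test~\cite{DG}.

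Amblard and Girard~\cite{AG} extended the Farlie-Gumbel-Morgenstern (FGM) family to
\begin{equation}
\label{defcop}
C_{\theta,\phi}(u,v)=uv+\theta(\max(u,v))\phi(u)\phi(v).
\end{equation}
The variations of $\theta$ create a singular component on the diagonal, which allows strong dependence and tail dependence. Their construction is analytic and bivariate. Latent representations are known in special cases. For constant $\theta$ they are based on Bernoulli variables~\cite{BW,BCM}. For $\phi(u)=u$ one obtains Marshall's common shock copulas~\cite{MARSHALL}, whose multivariate versions are given in~\cite{DQU,MSS}. To our knowledge, the extendibility of~(\ref{defcop}) has not been studied in general.

In this paper, we show that it is governed by the shape of $\phi$. When $|\phi|$ is unimodal, as for the usual generators $u$, $u(1-u^\gamma)$, $u^p(1-u)^q$ and $\sin(\pi u)$, the copula is extendible if and only if $\theta\geq0$. The kernel $C_{\theta,\phi}-\Pi$ is then the covariance of a Gauss-Markov process, and the proof builds a random cdf with this covariance from two martingales running away from the mode. For every other shape of continuously differentiable $\phi$, the criterion fails after a suitable change of variable, and no fixed amount of mixing with $\Pi$ restores it. This classification of shapes is analogous to the classification of completely positive graphs in~\cite{KB}. We do not obtain a necessary and sufficient condition for each individual copula with a multimodal generator.

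Section~\ref{secdef} sets out the assumptions and a discrete form of the problem. The classification is proved in Section~\ref{secext}. Section~\ref{secmix} measures the effect of additional modes. Closed-form extensions, and a domination theorem valid beyond the family~(\ref{defcop}), are given in Section~\ref{secsub}. Two lemmas are proved in the appendix.

\section{Definitions and basic properties}
\label{secdef}

Throughout, $\theta$ and $\phi$ are continuously differentiable on $(0,1)$, the zeros of $\phi$ are isolated, $\theta$ is not identically zero, and $\psi=\theta\phi$. When $\theta$ and $\phi$ are continuously differentiable on the whole of $I$, Theorem~1 of~\cite{AG} states that $C_{\theta,\phi}$ is a copula if and only if
\begin{itemize}
\item[(a)] $\phi(0)=0$,
\item[(b)] $\psi(1)=0$,
\item[(c)] $\phi'(u)\psi'(v)\geq-1$ for $0<u\leq v<1$,
\item[(d)] $\theta$ is non-increasing.
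\end{itemize}
The necessity of (c) and (d) is proved there with rectangles inside the open square, and (a) and (b), read as limits, follow from the continuity of copulas. Hence (a)--(d) hold whenever~(\ref{defcop}) coincides with a copula on $(0,1)^2$. This covers generators that are unbounded near an endpoint.

A function is {\it unimodal} if it is non-decreasing on $(0,\tau)$ and non-increasing on $(\tau,1)$ for some $\tau\in I$. More generally, a differentiable function $f$ has {\it at most $m$ modes} if there are no points $s_1<s'_1<\dots<s_m<s'_m$ with $f'(s_i)<0<f'(s'_i)$ for all $i$. A copula $C$ is {\it positive semidefinite} if the kernel $C-\Pi$ is.

\begin{prop}
\label{proppsd}
A copula $C_{\theta,\phi}$ is positive semidefinite if and only if $\theta\geq0$. In particular, $\theta\geq0$ is necessary for extendibility.
\end{prop}
\Proof Positive semidefiniteness gives $\theta\phi^2\geq0$, hence $\theta\geq0$. Conversely, if $\theta\geq0$, then by (d) $C_{\theta,\phi}-\Pi$ is the covariance of $\phi(u)B(\theta(u))$, where $B$ is a Brownian motion.\CQFD

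Let $v^*=\sup\{v:\theta(v)\neq0\}$. The copula is positively quadrant dependent (PQD), that is $C_{\theta,\phi}\geq\Pi$, if and only if $\theta\geq0$ and $\phi$ has constant sign on $(0,v^*)$; see~\cite{AG}, Theorem~2(i). Since $C_{\theta,-\phi}=C_{\theta,\phi}$, we always take $\phi\geq0$ on $(0,v^*)$ in this case.

The constructions will be carried out on finite grids. An {\it array} consists of positive numbers $p_1,\dots,p_{n+1}$, $\phi_1,\dots,\phi_n$ and $\psi_1,\dots,\psi_n$ such that, with $\phi_0=\psi_{n+1}=0$ and
$$
a_i=\frac{\phi_i-\phi_{i-1}}{p_i}\quad(1\leq i\leq n),\qquad
b_j=\frac{\psi_j-\psi_{j-1}}{p_j}\quad(2\leq j\leq n+1),
$$
the following conditions hold:
\begin{itemize}
\item[(A1)] $x_i:=\phi_i/\psi_i$ is non-decreasing in $i$,
\item[(A2)] $a_ib_j\geq-1$ for $i<j$.
\end{itemize}
The array is {\it realizable} if there are centered random variables $X_0=0,X_1,\dots,X_n,X_{n+1}=0$ such that
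\begin{equation}
\label{real}
\E[X_iX_j]=\phi_i\psi_j\quad(1\leq i\leq j\leq n),\qquad X_i-X_{i-1}\geq-p_i\quad(1\leq i\leq n+1).
\end{equation}

Take a PQD copula $C_{\theta,\phi}$ and a grid $0=t_0<\dots<t_{n+1}=v^*$ whose inner points are not zeros of $\phi$. They define an array by $p_i=t_i-t_{i-1}$, $\phi_i=\phi(t_i)$ and $\psi_i=\psi(t_i)$. Indeed, (A1) follows from (d), and for $i<j$ the number $p_ip_j(1+a_ib_j)$ is the mass of $[t_{i-1},t_i]\times[t_{j-1},t_j]$. If this array is realizable, put $F_i=t_i+X_i$, and put $F_i=t_i$ at any further grid points in $[v^*,1]$. These variables are non-decreasing in $i$ and satisfy $\E[F_iF_j]=C_{\theta,\phi}(t_i,t_j)$. By Lemma~\ref{lemgrid}(ii), the copula is therefore extendible as soon as arbitrarily fine grids give realizable arrays.

\section{Conditions for extendibility}
\label{secext}

\subsection{Unimodal generators}

The main construction is contained in the next proposition.

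\begin{prop}
\label{proparray}
An array is realizable if there are indices $1\leq q\leq r\leq n$ such that
\begin{itemize}
\item[(i)] $a_i\geq0$ for $i\leq q$, and $b_j\leq0$ for $j>r$,
\item[(ii)] $a_ib_j\geq-1$ whenever $q<j\leq i\leq r$ and $a_i>0$.
\end{itemize}
\end{prop}
Note that (ii) is void when $q=r$.
\medbreak

\Proof We construct $X_q,\dots,X_r$ first, and then extend to the right and to the left.

\noindent 1. Let $\beta=\max_{i\leq r}a_i\geq a_1>0$. By (A2) and (ii), $\beta b_j\geq-1$ for all $j>q$. By (A1), $H_i=\phi_i/(\phi_i+\beta^2\psi_i)$ is non-decreasing. Let $W$ be uniform on $I$ and set, for $q\leq i\leq r$,
$$
X_i=\Big(\frac{\phi_i}{\beta}+\beta\psi_i\Big)\big({\bf 1}\{W\leq H_i\}-H_i\big)
=\begin{cases}\beta\psi_i&\mbox{if }W\leq H_i,\\ -\phi_i/\beta&\mbox{otherwise.}\end{cases}
$$
These variables are centered. For $i\leq j$ the two indicators have covariance $H_i(1-H_j)$, so $\E[X_iX_j]=\phi_i\psi_j$. For $q<i\leq r$, the increment $X_i-X_{i-1}$ is equal to $-p_ia_i/\beta$, is equal to $p_i\beta b_i$, or is positive. In all cases it is at least $-p_i$.

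\noindent 2. Let $i>r$. Suppose that centered variables satisfying~(\ref{real}) have been constructed on an interval of indices ending at $i-1$. Suppose also that, for a constant $\gamma>0$,
\begin{equation}
\label{induc}
M:=X_{i-1}/\psi_{i-1}\leq\gamma\quad\mbox{and}\quad\gamma b_j\geq-1\ \mbox{ for all }j\geq i.
\end{equation}
This holds for $i=r+1$ with $\gamma=\beta$. Since $b_i\leq0$, we have $1+b_iM\geq0$. If $i=n+1$, this reads $X_n\leq p_{n+1}$, which is the last inequality in~(\ref{real}).

If $i\leq n$, let $\gamma'=\max(\gamma,a_i)$. Conditionally on all the variables already constructed, let $\xi$ be centered with the two values
$$
-p_i(1+b_iM)/\psi_i\leq0\quad\mbox{and}\quad\gamma'-M\geq0,
$$
where $\xi=0$ if one of them vanishes. Its conditional variance is the product of their absolute values, a quadratic polynomial in $M$. Since $\E M=0$ and $\E M^2=x_{i-1}$,
$$
\E\xi^2=\frac{p_i(\gamma'-b_ix_{i-1})}{\psi_i}\geq\frac{p_i(a_i-b_ix_{i-1})}{\psi_i}=x_i-x_{i-1}\geq0.
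$$
Choose $\kappa\in I$ with $\kappa^2\E\xi^2=x_i-x_{i-1}$, and put $X_i=\psi_i(M+\kappa\xi)$. Then $X_i$ is centered, $\E X_i^2=\phi_i\psi_i$, and $\E[X_lX_i]=\psi_i\E[X_lM]=\phi_l\psi_i$ for every earlier index $l$. Moreover,
$$
p_i+X_i-X_{i-1}=p_i(1+b_iM)+\kappa\psi_i\xi\geq0.
$$
Finally $X_i/\psi_i\leq\gamma'$, and $\gamma'b_j\geq-1$ for $j>i$ by~(\ref{induc}) and (A2). The induction therefore continues up to $n+1$.

\noindent 3. Consider the reflection
$$
\phi^*_i=\psi_{n+1-i},\quad\psi^*_i=\phi_{n+1-i},\quad p^*_i=p_{n+2-i},\quad X^*_i=-X_{n+1-i}.
$$
Its slopes are $a^*_i=-b_{n+2-i}$ and $b^*_j=-a_{n+2-j}$, and it preserves (A1), (A2) and~(\ref{real}). We have $0\leq a_i\leq\beta$ for $i\leq q$, and $-X_q/\phi_q\leq1/\beta$. Hence Step~2 applies to the reflected array, starting from $\gamma=1/\beta$. It provides $X_{q-1},\dots,X_1$ and the inequality $X_1\geq-p_1$.\CQFD

\begin{theo}
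\label{theoext}
Let $C_{\theta,\phi}$ be a PQD copula. Assume that there are $0\leq\tau_0\leq\tau_1\leq v^*$ such that
\begin{itemize}
\item[(i)] $\phi$ is non-decreasing on $(0,\tau_0)$ and $\psi$ is non-increasing on $(\tau_1,1)$,
\item[(ii)] $\phi'(u)\psi'(v)\geq-1$ whenever $\tau_0<v<u<\tau_1$ and $\phi'(u)>0$.
\end{itemize}
Then $C_{\theta,\phi}$ is extendible.
\end{theo}
\Proof If $\tau_0$ or $\tau_1$ lies in $(0,v^*)$, then by (i) it is not a zero of $\phi$, since the zeros are isolated. Consider any grid as in Section~\ref{secdef} that contains $\tau_0$ and $\tau_1$. Let $t_q$ and $t_r$ be the inner grid points closest to $\tau_0$ and $\tau_1$ respectively. Since $a_1>0>b_{n+1}$ in every array, condition (i) of Proposition~\ref{proparray} holds.

If $q<j\leq i\leq r$, the cells $i$ and $j$ lie in $[\tau_0,\tau_1]$. By the mean value theorem, $a_i=\phi'(u)$ and $b_j=\psi'(v)$ for some $u,v\in(\tau_0,\tau_1)$. When $a_i>0$, the inequality $a_ib_j\geq-1$ follows from (c) if $u\leq v$ and from (ii) otherwise. The array is thus realizable, and Lemma~\ref{lemgrid}(ii) concludes.\CQFD

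\begin{coro}
\label{coromain}
Let $C_{\theta,\phi}$ be a copula.
\begin{itemize}
\item[(i)] If $|\phi|$ is unimodal, then
$$
C_{\theta,\phi}\mbox{ is extendible}\iff\theta\geq0\iff C_{\theta,\phi}\mbox{ is PQD}.
$$
\item[(ii)] If $C_{\theta,\phi}$ is PQD and either $\psi$ or $u\to C_{\theta,\phi}(u,u)-u^2$ is unimodal, then $C_{\theta,\phi}$ is extendible.
\end{itemize}
\end{coro}
\Proof In (i), $\phi$ has no zero in $(0,1)$, so PQD is equivalent to $\theta\geq0$. Necessity is given by Proposition~\ref{proppsd}. It remains to treat a PQD copula for which one of $\phi$, $\psi$ and $\sqrt{\phi\psi}$ is unimodal, with mode $\tau$. On $(0,v^*)$, this function is $f=\theta^s\phi$ with $s\in\{0,1,1/2\}$. By (d), $\phi=\theta^{-s}f$ is non-decreasing wherever $f$ is, and $\psi=\theta^{1-s}f$ is non-increasing wherever $f$ is. Theorem~\ref{theoext} applies with $\tau_0=\tau_1=\min(\tau,v^*)$.\CQFD

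\subsection{Other generators}

A {\it change of variable} is an increasing $C^1$-diffeomorphism $h$ of $I$. We say that $\phi\circ h$ has the same shape as $\phi$. Unimodality depends only on the shape, and the next theorem shows that Corollary~\ref{coromain}(i) covers all the shapes for which $\theta\geq0$ is sufficient. For $c\in(0,1]$, note that
$$
C_{c\theta,\phi}=c\,C_{\theta,\phi}+(1-c)\Pi.
$$
By Lemma~\ref{lemgrid}(i), if this mixture is not extendible, then neither is $C_{\theta,\phi}$.

\begin{theo}
\label{theoconv}
Let $\phi$ be continuously differentiable on $I$, with $\phi(0)=0$ and $|\phi|$ not unimodal. For every $c\in(0,1]$, there are a change of variable $h$ and a continuously differentiable function $\theta\geq0$ on $I$ such that $C_{\theta,\phi\circ h}$ is a copula and $C_{c\theta,\phi\circ h}$ is not extendible.
\end{theo}
These copulas are positive semidefinite, and they are PQD if $\phi\geq0$.
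\medbreak

\Proof After changing the sign of $\phi$ if necessary, there are $0<u<v<1$ with
$$
\phi'(u)<0<\phi'(v)\quad\mbox{and}\quad\phi(v)>0.
$$
Indeed, if $\phi\geq0$, the first two inequalities express that $\phi$ is not unimodal, and they force $\phi(v)>0$. If $\phi$ takes both signs, we may assume that $\phi(s)<0<\phi(t)$ with $s<t$. The mean value theorem then gives $u$ in $(0,s)$, and $v$ between $t$ and the last zero of $\phi$ before $t$.

Fix an integer $k>1/c$, and take $R$ as in Lemma~\ref{lemstair}. Choose $v=t_1<\dots<t_{k+1}$ so close together that $\phi'>0$ on $[t_1,t_{k+1}]$ and condition (iii) of the lemma holds. Any function $\vartheta$ satisfying its condition (i), with $J_i\subset[t_{i-1},t_i]$ for $i\geq2$, then also satisfies (ii). The lemma gives the result.\CQFD

\section{Mixtures with the independent copula}
\label{secmix}

For PQD copulas, the weight $c$ that restores extendibility is controlled by the numbers of modes of $\phi$ and $\psi$.

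\begin{theo}
\label{theomodes}
\begin{itemize}
\item[(i)] Let $C_{\theta,\phi}$ be a PQD copula such that $\phi$ has at most $m$ modes and $\psi$ has at most $k$ modes. Then $C_{c\theta,\phi}$ is extendible for
$$
0<c\leq\frac1{(m-1)(k-1)+2}.
$$
\item[(ii)] Let $\phi$ be as in Theorem~\ref{theoconv}, positive on $(0,1)$ and with finitely many modes. If $k\geq2$ and $1/k<c\leq1$, then $h$ and $\theta$ in Theorem~\ref{theoconv} can be chosen so that $\theta\cdot(\phi\circ h)$ has at most $k$ modes.
\end{itemize}
\end{theo}
\Proof (i): Fix a grid as in Section~\ref{secdef}, and let $N=(m-1)(k-1)+2$. We write $\phi_i\psi_j$, $i\leq j$, as a sum of at most $N$ covariances of centered vectors satisfying the inequalities in~(\ref{real}). Choosing each of these vectors with probability $c$, and the zero vector otherwise, then gives the covariance $c\phi_i\psi_j$, and Lemma~\ref{lemgrid}(ii) concludes.

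\noindent 1. By (A1), $\psi_i/\psi_{i-1}\leq\phi_i/\phi_{i-1}$ for $2\leq i\leq n$. Define $g_1=1$ and
$$
g_i/g_{i-1}=\med(\psi_i/\psi_{i-1},\,1,\,\phi_i/\phi_{i-1}).
$$
Put $\hat\phi_i=\phi_i/g_i$, $\hat\psi_i=\psi_i/g_i$ and $\hat\phi_0=\hat\psi_{n+1}=0$. Then $\hat\phi$ is non-decreasing and $\hat\psi$ is non-increasing. Moreover, for $2\leq i\leq n$,
\begin{equation}
\label{signs}
\begin{array}{ll}
a_i\geq0\Rightarrow g_i\geq g_{i-1},\quad& a_i<0\Rightarrow g_i<g_{i-1}\mbox{ and }\hat\phi_i=\hat\phi_{i-1},\\[2pt]
b_i\leq0\Rightarrow g_i\leq g_{i-1},& b_i>0\Rightarrow g_i>g_{i-1}\mbox{ and }\hat\psi_i=\hat\psi_{i-1}.
\end{array}
\end{equation}

\noindent 2. Let $S$ range over the maximal runs of consecutive indices with $a_i\geq0$, and $T$ over the maximal runs with $b_j\leq0$. Define the pieces
$$
\phi^S_i=g_i\sum_{l\in S,\ l\leq i}(\hat\phi_l-\hat\phi_{l-1}),\qquad
\psi^T_i=g_i\sum_{l\in T,\ l>i}(\hat\psi_{l-1}-\hat\psi_l),
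$$
with $\phi^S_0=\psi^T_{n+1}=0$. By~(\ref{signs}), $\phi=\sum_S\phi^S$ and $\psi=\sum_T\psi^T$. Again by~(\ref{signs}), in each cell the slopes of the $\phi^S$ are all non-negative or all non-positive, and the same holds for the $\psi^T$. Hence any sum of pieces of $\phi$ has its slope between $0$ and $a_i$, and any sum of pieces of $\psi$ has its slope between $0$ and $b_j$.

In particular, a non-zero $\phi^S$ requires $a_i>0$ for some $i\in S$. Two runs are separated by a negative slope, so the mean value theorem shows that at most $m$ pieces $\phi^S$ are non-zero. Likewise, at most $k$ pieces $\psi^T$ are non-zero. We discard the zero pieces.

\noindent 3. Let $\tilde\phi$ and $\tilde\psi$ be sums of pieces of $\phi$ and $\psi$ respectively. The indices at which both are positive form an interval $[i_0,i_1]$, possibly empty. For $i\leq j$, the product $\tilde\phi_i\tilde\psi_j$ vanishes unless both $i$ and $j$ lie in this interval. When it is not empty, we have $\tilde\phi_{i_0-1}=\tilde\psi_{i_1+1}=0$, and $(\tilde\phi,\tilde\psi)$ is an array on $[i_0,i_1]$. Indeed, (A1) holds because $\tilde\phi/g$ is non-decreasing and $\tilde\psi/g$ is non-increasing, and (A2) follows from Step~2. A realization of this array is extended by zero to the other indices.

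\noindent 4. Let $S_*$ be the last run $S$, and $T_*$ the first run $T$. Then
$$
\phi_i\psi_j=\phi_i\psi_j^{T_*}+\phi_i^{S_*}(\psi_j-\psi_j^{T_*})+\sum_{S\neq S_*}\sum_{T\neq T_*}\phi_i^S\psi_j^T,
$$
a sum of at most $N$ terms. By Step~2, the sequences $\psi^{T_*}$ and $\phi^{S_*}$ are unimodal. As in the proof of Corollary~\ref{coromain}, (A1) shows that Proposition~\ref{proparray} applies to the first two terms with $q=r$.

For any other non-zero term, let $q'=\max S\geq i_0$ and $r'=\min T-1\leq i_1$. The piece $\phi^S$ is non-decreasing up to $q'$, and $\psi^T$ is non-increasing from $r'$ on. If $r'\leq q'$, apply Proposition~\ref{proparray} with $q=r$ in $[r',q']\cap[i_0,i_1]$. If $q'<r'$, take $q=q'$ and $r=r'$. Both pieces are proportional to $g$ on $[q,r]$, so their slopes satisfy $a_i^Sb_j^T=a_j^Sb_i^T$ for $q<j\leq i\leq r$. This product is at least $-1$ by (A2) if $j<i$, and it is non-negative if $j=i$. Proposition~\ref{proparray} applies again, and (i) is proved.

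\medbreak
(ii): Since $\phi$ is piecewise monotone, there are $0<e_1<e_2<e_3<1$ such that $\phi$ is non-decreasing on $[0,e_1]$ and on $[e_2,e_3]$, and is non-increasing and not constant on $[e_1,e_2]$. We may assume that $\phi'$ takes positive values arbitrarily close to $e_2$ on its right.

Take $R$ as in Lemma~\ref{lemstair}. Choose
$$
e_1<t_1<e_2<t_2<\dots<t_{k+1}<e_3
$$
with $\phi'>0$ on $[t_2,t_{k+1}]$. Take the $t_i$ so close to $e_2$ that condition (iii) of the lemma holds and that $\phi'$ takes both signs on $[0,t_1]$. Let $\vartheta$ be equal to $R^k$ on $[0,t_1]$, decrease smoothly on $[t_1,e_2]$, and be equal to $R^{k-1}$ on $[e_2,t_2]$. On $(t_i,t_{i+1})$, $2\leq i\leq k$, define it by
$$
\vartheta'/\vartheta=-\gamma_i\,\phi'/\phi.
$$
For $i<k$, $\gamma_i$ is a continuous non-negative unimodal function with compact support in $(t_i,t_{i+1})$, scaled so that $\vartheta$ is divided by $R$. For $i=k$, take $\gamma_k(t)=(t-t_k)/(t_{k+1}-t)^2$. Then $\vartheta$ and $\vartheta'$ tend to zero at $t_{k+1}$, and we set $\vartheta=0$ from there on. The assumptions of the lemma are satisfied.

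On $(t_i,t_{i+1})$, the derivative $(\vartheta\phi)'=(1-\gamma_i)\vartheta\phi'$ is negative on at most one interval, and for $i=k$ no positive value follows. Together with $[e_1,e_2]$, this gives at most $k-1$ descents followed by an ascent. Thus $\vartheta\phi$ has at most $k$ modes, a property that changes of variable preserve.\CQFD

Let $c(m,k)$ be the largest $c\leq1$ such that $C_{c\theta,\phi}$ is extendible for all PQD copulas $C_{\theta,\phi}$ in which $\phi$ and $\psi$ have at most $m$ and $k$ modes respectively. Corollary~\ref{coromain} and Theorem~\ref{theomodes} give:

\begin{coro}
We have $c(1,k)=c(m,1)=1$. For fixed $m\geq2$, $c(m,k)$ is of exact order $1/k$ as $k\to\infty$. For $k\geq2$,
$$
\frac1{k+1}\leq c(2,k)\leq\frac1k.
$$
\end{coro}
The exact value of $c(m,k)$ for $m,k\geq2$ remains open.

\section{Sub-families and examples}
\label{secsub}

\subsection{The tail monotone case}

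A copula $C$ is left tail decreasing (LTD) if $u\to C(u,v)/u$ is non-increasing for all $v$. It is right tail increasing (RTI) if $u\to(v-C(u,v))/(1-u)$ is non-increasing for all $v$. Both properties imply PQD, and both are characterized within the family in~\cite{AG}. Under either of them, one real latent variable is enough, whatever the number of modes.

\begin{theo}
\label{theomed}
Let $C_{\theta,\phi}$ be a PQD copula such that, for some $\beta>0$,
\begin{equation}
\label{beta}
\phi'\leq\beta\quad\mbox{and}\quad\psi'\geq-1/\beta\quad\mbox{on }(0,v^*).
\end{equation}
This condition holds for every LTD or RTI member of the family. For $0<u<1$, put
$$
G_0(u)=u-\frac{\phi(\min(u,v^*))}{\beta},\qquad G_1(u)=u+\beta\psi(u),\qquad H(u)=\frac1{1+\beta^2\theta(u)}.
$$
These are cdfs on $I$, possibly with atoms at the endpoints. Let $T,W_1,W_2,\dots$ be independent, where $T$ has cdf $H$ and the $W_i$ are uniform on $I$. Then
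$$
U_i=\med\big(G_1^{-1}(W_i),\,T,\,G_0^{-1}(W_i)\big),\qquad i\geq1,
$$
is an exchangeable sequence with bivariate margins $C_{\theta,\phi}$. For $0<u_1\leq\dots\leq u_d<1$, its $d$-variate copula is
\begin{equation}
\label{Cd}
C_d(u_1,\dots,u_d)=\sum_{l=0}^d(H_{l+1}-H_l)\prod_{i\leq l}G_0(u_i)\prod_{i>l}G_1(u_i),
\end{equation}
where $H_0=0$, $H_{d+1}=1$ and $H_l=H(u_l)$ for $1\leq l\leq d$.
\end{theo}
\Proof 1. In the LTD case, $\phi(u)/u$ is non-increasing on $(0,v^*)$. Let $\beta$ be its limit at $0$, so that $\phi'(u)\leq\phi(u)/u\leq\beta$. Integrating (c) in its first variable gives $\psi'(v)\phi(u)/u\geq-1$ for $u\leq v$. Since $\psi'$ is negative somewhere, $\beta$ is finite, and $\beta\psi'\geq-1$.

In the RTI case, $\psi(v)/(1-v)$ is non-decreasing. Let $1/\beta$ be its limit at $1$, so that $\psi'(v)\geq-\psi(v)/(1-v)\geq-1/\beta$. Integrating (c) in its second variable gives $\phi'(u)\psi(v)/(1-v)\leq1$ for $u\leq v$. Since $\phi'$ is positive somewhere, the limit is finite, and $\phi'\leq\beta$.

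\noindent 2. By~(\ref{beta}), (a), (b) and (d), the three functions are non-decreasing with values in $I$, and $G_0\leq G_1$. Given $T$, the $U_i$ are therefore independent with cdf
$$
F(u)=G_0(u){\bf 1}\{T>u\}+G_1(u){\bf 1}\{T\leq u\},
$$
which yields~(\ref{Cd}). For $u\geq v^*$ we have $F(u)=u$ almost surely, and for $u<v^*$,
$$
F(u)-u=\Big(\frac{\phi(u)}{\beta}+\beta\psi(u)\Big)\big({\bf 1}\{T\leq u\}-H(u)\big).
$$
As in Step~1 of Proposition~\ref{proparray}, this process is centered, with covariance $\phi(u)\psi(v)$ for $u\leq v$.\CQFD

Each $U_i$ equals the common shock $T$ when $T$ falls in an individual random interval, and the nearest endpoint of that interval otherwise. This accounts for the singular component of the family.

\medbreak
\noindent{\bf Examples}

1. For $\phi(u)=u$, condition~(\ref{beta}) holds with $\beta=1$, and~(\ref{Cd}) reduces to $u_1\prod_{i\geq2}u_i(1+\theta(u_i))$. This is the multivariate family of~\cite{DQU}.

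2. For the FGM generator $\phi(u)=u(1-u)$, letting $u\to0$ in (c) shows that~(\ref{beta}) holds with $\beta=1$ for every admissible $\theta\geq0$. For instance, $\theta(u)=1-u$ gives $G_0(u)=u^2$, $G_1(u)=u+u(1-u)^2$ and $H(u)=1/(2-u)$.

3. The copula $uv-\frac12\min(u,v)^2\log\max(u,v)$ does not satisfy~(\ref{beta}), because $\psi'(v)=-1/(2v)$ is unbounded. It is extendible by Corollary~\ref{coromain}.

\subsection{The case of several terms}

Corollary~\ref{coromain} does not extend to sums of two unimodal terms, as the following variant of the classical cosine example shows. Let $s$ be an increasing homeomorphism from $I$ onto $[0,3\pi/2]$ with $\int_0^1\cos s=\int_0^1\sin s=0$. One may take the quantile function of a positive density, symmetric about $3\pi/4$, under which $\cos(\cdot-3\pi/4)$ is centered. The functions $\phi_1(u)=\int_0^u\cos s$ and $\phi_2(u)=\int_0^u\sin s$ are non-negative and unimodal, and
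$$
uv+\phi_1(u)\phi_1(v)+\phi_2(u)\phi_2(v)
$$
is a PQD and positive semidefinite copula, with density $1+\cos(s(u)-s(v))$.

If it were extendible, we would have $F(u)=u+Y_1\phi_1(u)+Y_2\phi_2(u)$, with $(Y_1,Y_2)$ centered and of identity covariance. Monotonicity of $F$ gives $1+Y_1\cos t+Y_2\sin t\geq0$ on $[0,3\pi/2]$, and hence $|Y_1\cos t+Y_2\sin t|\leq1$ on $[0,\pi/2]$. Each of these variables has second moment one, so equality holds almost surely. This is impossible for $t=0$, $\pi/4$ and $\pi/2$ simultaneously.

On the other hand, terms that only move mass onto the diagonal can be added freely. This holds for arbitrary symmetric copulas.

\begin{theo}
\label{theodom}
Let $C$ and $D$ be symmetric copulas, with $D$ extendible. If $C$ gives no more mass than $D$ to each rectangle $[u_1,u_2]\times[v_1,v_2]$ with $u_2\leq v_1$, then $C$ is extendible.
\end{theo}
The proof uses a randomized form of the Motzkin-Straus shift~\cite{MS}, which also underlies the pivotal method of survey sampling~\cite{DT}. Related ideas appear in the truncation of copositive matrices~\cite{HP} and in Fleming-Viot processes with pair-dependent rates~\cite{CLS}.
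\medbreak

\Proof Fix a grid of $I$, and let $C_{ij}$ and $D_{ij}$ be the masses of its cells. The increments of a random cdf representing $D$ form a random probability vector $\xi$ with $\E[\xi_i\xi_j]=D_{ij}$.

For $i<j$, consider the following operation: replace $(\xi_i,\xi_j)$ by $(\xi_i+\xi_j,0)$ or by $(0,\xi_i+\xi_j)$, with probabilities proportional to $\xi_i$ and $\xi_j$. It preserves the conditional mean of $\xi$ and leaves the other coordinates unchanged. Hence it annihilates $\xi_i\xi_j$, and it preserves the expectation of every other product of two distinct coordinates.

For each pair $i<j$ with $D_{ij}>0$ in turn, apply the operation independently with probability $1-C_{ij}/D_{ij}$. The resulting probability vector has the same mean as before and satisfies $\E[\xi_i\xi_j]=C_{ij}$ for $i\neq j$. Since $C$ and $D$ have the same margins,
$$
\E\xi_i^2=\E\xi_i-\sum_{j\neq i}C_{ij}=C_{ii}.
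$$
Lemma~\ref{lemgrid}(ii) applies to the partial sums of $\xi$.\CQFD

Taking $D=\Pi$ gives:

\begin{coro}
A symmetric copula is extendible if its restriction to the complement of the diagonal is absolutely continuous with density at most one. In particular, every copula of the form
$$
uv+\sum_{l=1}^N\theta_l(\max(u,v))\phi_l(u)\phi_l(v),
$$
with all $\phi_l$ non-decreasing and all $\theta_l\phi_l$ non-increasing, is extendible.
\end{coro}

\section*{Appendix: Auxiliary lemmas}

\begin{lemm}
\label{lemgrid}
\begin{itemize}
\item[(i)] The set of copulas satisfying (E3) is convex, contains $\Pi$, and is closed under pointwise convergence.
\item[(ii)] A copula $C$ satisfies (E3) if, for arbitrarily fine grids $0=t_0<\dots<t_N=1$, there are random variables $0=F_0\leq\dots\leq F_N=1$ with $\E[F_iF_j]=C(t_i,t_j)$ for all $i,j$.
\end{itemize}
\end{lemm}
\Proof (i): Property (E3) says that the measure of $C$ is $\E[\mu\otimes\mu]$ for a random probability measure $\mu$ on $I$. Lebesgue measure gives $\Pi$, and convexity follows by mixing. The space of probability measures on $I$ is compact and metrizable, so any sequence $\mu_n$ has a subsequence converging in law to some $\mu$. For continuous $f$ on $I^2$, the map $\mu\to\int f\,d(\mu\otimes\mu)$ is bounded and continuous. Thus $\E[\mu_n\otimes\mu_n]$ converges weakly to $\E[\mu\otimes\mu]$ along the subsequence, which proves closedness.

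(ii): Interpolate the $F_i$ linearly. The resulting random cdf represents the bilinear interpolation of $C$ on the grid, which converges to $C$. Apply (i).\CQFD

The lemma also gives the implication (E1) $\Rightarrow$ (E3). Indeed, the empirical cdf of the $d$ coordinates in (E1) represents $(1-1/d)C(u,v)+\min(u,v)/d$.

\begin{lemm}
\label{lemstair}
Let $k\geq2$ and $1/k<c\leq1$. There is $R>1$, depending only on $k$ and $c$, with the following property. Let $\phi$ and $\vartheta$ be continuously differentiable on $I$, with $\phi(0)=0$ and $\vartheta$ non-increasing, and let $0<t_1<\dots<t_{k+1}<1$. Assume that:
\begin{itemize}
\item[(i)] for $1\leq i\leq k$, $\vartheta$ equals $\vartheta_i:=R^{k+1-i}$ on a non-degenerate closed interval $J_i$ ending at $t_i$, where $J_1=[0,t_1]$, and $\vartheta=0$ on $[t_{k+1},1]$,
\item[(ii)] $\phi'$ takes a positive value on each $J_i$, and a negative value on $J_1$,
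\item[(iii)] $\phi(t_1)>0$ and $\int_{t_1}^{t_{k+1}}|\phi'|\leq R^{-k}\phi(t_1)$.
\end{itemize}
Then there are a change of variable $h$ and a constant $L>0$ such that, with $\theta=L^{-2}\vartheta\circ h$, $C_{\theta,\phi\circ h}$ is a copula and $C_{c\theta,\phi\circ h}$ is not extendible.
\end{lemm}
\Proof A constant factor in $\phi$ can be absorbed in $L$, so assume $\phi(t_1)=1$. Then $|\phi-1|\leq R^{-k}$ on $[t_1,t_{k+1}]$. All terms $o(1)$ below refer to $R\to\infty$, with bounds depending only on $k$ and $c$.

\noindent 1. We first define the copula. Choose $u_0$ in the interior of $J_1$ with $\phi'(u_0)<0$. For $1\leq i\leq k$, choose $u_i$ in the interior of $J_i$ with $\phi'(u_i)>0$. Take $\varepsilon\in(0,1]$ with $\varepsilon\leq|\phi'(u_i)|/R$ for $0\leq i\leq k$, and put
$$
p=\varepsilon+(1+\vartheta)(\phi')^++(\phi')^-+\frac{|\vartheta'\phi|}{1+\vartheta},\qquad P(t)=\int_0^tp.
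$$
Let $L=P(1)$, and let $h$ be the inverse of $P/L$. Since $\phi>0$ wherever $\vartheta'\neq0$, we have $(\vartheta\phi)'=\vartheta\phi'-|\vartheta'\phi|$. Consequently,
$$
-p\leq\phi'\leq\frac p{1+\vartheta}\qquad\mbox{and}\qquad-(1+\vartheta)p\leq(\vartheta\phi)'\leq p.
$$
As $\vartheta$ is non-increasing, these bounds give $\phi'(s)(\vartheta\phi)'(t)\geq-p(s)p(t)$ for $s\leq t$. This is condition (c) for $(\theta,\phi\circ h)$. Conditions (a), (b) and (d) are immediate, so $C_{\theta,\phi\circ h}$ is a copula.

\noindent 2. Suppose that $C_{c\theta,\phi\circ h}$ is represented by a random cdf $F$, and let
$$
Z(t)=P(t)-LF(P(t)/L),\qquad Z_i=Z(t_i).
$$
The process $Z$ is centered, $P-Z$ is non-decreasing, and
$$
\E[Z(s)Z(t)]=c\,\vartheta(t)\phi(s)\phi(t),\qquad s\leq t.
$$
It follows that $Z_{k+1}=0$ almost surely. Also, for each $t\in J_i$, the variable $Z(t)-\phi(t)Z_i/\phi(t_i)$ has variance zero. Using a countable dense set of $t$, we see that $P-\phi Z_i/\phi(t_i)$ is almost surely non-decreasing on $J_i$. Differentiating at $u_0$ and at $u_i$, where $\vartheta'=0$, yields
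$$
Z_1\geq-(1+1/R)\qquad\mbox{and}\qquad Z_i\leq(1+R^{-k})(\vartheta_i+2).
$$
Since $Z_1$ is centered, the first bound gives $\E Z_1^+=\E Z_1^-\leq1+1/R$.

\noindent 3. Let $\Delta_i=Z_i-Z_{i+1}$ for $1\leq i\leq k$, and let $\delta=P(t_{k+1})-P(t_1)$. By (iii),
$$
\delta\leq3+2\log(1+R^k),
$$
so that $\delta^2/\vartheta_i=o(1)$. Monotonicity of $P-Z$ gives $\Delta_i\geq-(P(t_{i+1})-P(t_i))$. Hence the sum of the $\Delta_i$ over any set of indices is at least $-\delta$. As $Z_1=\sum_i\Delta_i$ and $Z_{i+1}=\sum_{l>i}\Delta_l$, we obtain
$$
Z_1^+\geq\sum_{i=1}^k(\Delta_i-\delta)^+\qquad\mbox{and}\qquad-\delta\leq\Delta_i\leq Z_i+\delta\leq(1+o(1))\vartheta_i.
$$
The second inequality implies
$$
\Delta_i^2\leq\delta^2+(\Delta_i+\delta)(\Delta_i-\delta)^+\leq\delta^2+(1+o(1))\vartheta_i(\Delta_i-\delta)^+.
$$
On the other hand, the covariance of $Z$ gives $\E\Delta_i^2=(c+o(1))\vartheta_i$. Therefore $\E(\Delta_i-\delta)^+\geq c-o(1)$, and summing over $i$,
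$$
kc-o(1)\leq\E Z_1^+\leq1+1/R.
$$
Since $kc>1$, this is impossible for large $R$.\CQFD

\end{document}
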